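# Exact Euclidean $k$-means from Unreliable Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal $k$-means clustering of $n$ points in $\mathbb R^d$ can be computed in $n^{O(kd)}$ time. Data sets often come with cluster labels from a model or an annotator, but such labels contain mistakes, and the known algorithms that use them on general instances only approximate the optimum. We ask: *can unreliable labels speed up the computation of an exactly optimal clustering?*

We show that they can, with no margin, stability or balance assumption. If at most $m$ labels are wrong, even adversarially, a deterministic algorithm finds an optimal clustering in time $m^{kd}\,n\,(kd\log n)^{\mathrm{poly}(k,d)}$. If the labels are independent and only slightly better than random guesses, an optimal clustering can be found in near-linear time for all fixed $k$ and $d$. Under the Exponential Time Hypothesis this is impossible without labels, and the exponent of $m$ must grow linearly with $d$.

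## 1 Introduction

Clustering is usually analyzed as if nothing were known about the answer. In applications, a classifier, a crowd worker or an earlier run often supplies a tentative label for each point. These labels are informative, but nobody knows which of them are wrong, and asking again gives the same answer.

This paper studies the following questions. *Do such labels help us find the optimal clustering itself? How does the running time depend on their quality?*

We consider Euclidean $k$-means, in which $n$ points of $\mathbb R^d$ are to be split into $k$ clusters so as to minimize the total squared distance from the points to their cluster means. For general $k$ and $d$, the benchmark for solving it exactly is the $O(n^{kd+1})$ bound of Inaba, Katoh and Imai [IKI94].

Ashtiani, Kushagra and Ben-David [AKB16] showed that supervision can make the exact problem tractable, provided that the clusters have a margin and the expert is always right. They closed by asking what happens when the expert errs or abstains. Ergun et al. [EFS+22] introduced learning-augmented $k$-means, where the algorithm receives one possibly wrong label per point. The existing approaches leave exact optimization from such labels unresolved.

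- Learning-augmented algorithms return a $(1+O(\alpha))$-approximation when every cluster has label error rate at most $\alpha$ [EFS+22, NCN23, CSMD26]. They do not promise the optimum even when only a few labels are wrong.
- The exact recovery algorithms of [AKB16, BCLP20] need a margin and reliable answers.
- Trying all corrections of $m$ labels takes about $(nk)^m$ time. Restricting to linearly separable corrections does not remove the difficulty, since any $\lfloor d/2\rfloor$ points on the moment curve can be cut off by a hyperplane.

Our starting point is an idea of Dutta, Vijayaraghavan and Wang [DVW17], who study instances that are stable under additive perturbations. They observe that shifting the means sideways *tilts* the hyperplane between two clusters, and that a tilt affects a point in proportion to its distance. Stability therefore forces an *angular* separation, however far the clusters extend, and this reduces the search to a short list of candidates. We apply the tilt without any stability assumption.

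### 1.1 Unreliable labels and our contributions

**Geometric properties of optimal clusterings.** In an arbitrary instance, some points may lie at a very small angle to a decision boundary. The tilt shows that such points cannot carry much weight.

**Proposition 1.1 (Geometric implication of optimality).** *Let $C_j$ be a cluster of an optimal solution, with mean $\mu_j$, and let $D_j$ be the distance from $\mu_j$ to the nearest other mean. For $0<t\le D_j/(27d^2)$, let $B$ be the set of points whose distance to $\mu_j$ is within $t$ of their distance to the nearest mean other than $\mu_j$. Then*
$$\sum_{x\in B}\|x-\mu_j\|\le 9d^2\,|C_j|\,t .$$

This is an angular statement. The difference between $\|x-\mu_i\|$ and $\|x-\mu_j\|$ equals $2\|\mu_i-\mu_j\|$ times the distance from $x$ to the bisector, divided by $\|x-\mu_i\|+\|x-\mu_j\|$.

**Adversarial mistakes.** Our main result replaces $n^{kd}$ in the classical bound by $m^{kd}$, where $m$ is the number of wrong labels.

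**Informal Theorem 1.2.** *Given labels that differ from an optimal clustering on at most $m$ points, an optimal clustering can be found deterministically in time $m^{kd}\,n\,(kd\log n)^{\mathrm{poly}(k,d)}$.*

This is at most $2^{\mathrm{poly}(k,d)}m^{kd}n^{1.01}$. The mistakes may hide small clusters entirely.

The algorithm locates the $k$ means at finer and finer resolution. It keeps every candidate that is nearly a fixed point of Lloyd's algorithm, satisfies a bound like Proposition 1.1, and fits the labels. The main work is to show that few candidates survive.

We prove that any two well-separated candidates are divided by the decision boundary of some data point, and that this boundary meets the segment between them at an angle that is bounded below. We then order the candidates using a cone around the normal of such a boundary. A long chain would force many wrong labels, so there is a large antichain, and an antichain is nearly flat in that direction. After $kd$ such steps no direction remains. The details are in Section 4.

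**Random mistakes.** The same geometry handles labels that are mostly wrong. For example, each label may be correct with probability $\varepsilon$ and uniformly random otherwise.

**Informal Theorem 1.3.** *Given such labels, an optimal clustering can be found with high probability in time $n\,(kd\log(n)/\varepsilon)^{\mathrm{poly}(k,d)}$.*

This also covers an expert who abstains on each point independently with probability $1-\varepsilon$. Section 5 has the formal statement.

**Limits.** Section 6 shows that the labels are responsible for these speedups. Under the Exponential Time Hypothesis (ETH), $2$-means without labels has no $f(d)n^{o(d)}$ algorithm. So for $k=2$ the exponent of $m$ is optimal up to a constant factor. Exponential dependence on $d$ is also needed in Theorem 1.3. We do not show that our dependence on $k$ is optimal, and the hidden factors are too large for practical use.

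### 1.2 Comparison with related work

The angular separation in [DVW17] holds for every data point, as a consequence of stability, and candidates are enumerated through the perceptron mistake bound. Here it holds only in aggregate, and we convert it into an angular separation between candidate solutions. Telgarsky and Vattani [TV10] showed that optimality under single-point moves leaves a small gap between clusters. Proposition 1.1 instead moves many points at once.

Without a margin, same-cluster queries give $(1+\varepsilon)$-approximations [ABJK18, CPM18], including with noisy answers. They also give solutions that are both approximately optimal and approximately accurate [GHS18]. Mazumdar and Saha [MS17] recover large clusters exactly when each *pair* of points receives an independent noisy answer. In that model a point can be tested many times, whereas we see one label per point.

Our noise model is the multiclass form of the weak advice used for Max-Cut and other constraint satisfaction problems in [CDG+24, GMM25], where the goal is a better approximation ratio. For recent algorithms and lower bounds without labels, see [CKSS26, Ex26].

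Splitting a point set into chains and nearly flat antichains of a cone order is a known device in geometric measure theory [ACP05]. Our lower bounds adapt known reductions, credited in Section 6, and are included to calibrate the algorithms.

## 2 Preliminaries

Let $k\ge2$, and let $X$ be a multiset of $n$ points in $\mathbb R^d$ with more than $k$ distinct points. The remaining cases are trivial. Running times count arithmetic operations, comparisons and square roots.

Fix an optimal clustering $C_1,\dots,C_k$, with sizes $n_j$, means $\mu=(\mu_1,\dots,\mu_k)$ and cost $\Phi>0$. The *true label* of $x\in C_j$ is $j$. Put $D_{ij}=\|\mu_i-\mu_j\|$ and $D_j=\min_{i\ne j}D_{ij}$. For every $y\in\mathbb R^d$,
$$\sum_{x\in C_j}\|x-y\|^2=\sum_{x\in C_j}\|x-\mu_j\|^2+n_j\|y-\mu_j\|^2. \tag{1}$$
No assignment of $X$ to $k$ centers costs less than $\Phi$. In particular, each point's own mean is a nearest mean.

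A tuple $c=(c_1,\dots,c_k)$ of centers is a vector in $\mathbb R^{kd}$, on which we use the norm $\|c\|_*=\max_j\|c_j\|$. Let $V_j(c)$ be the set of data points whose nearest center is $c_j$, with ties going to the smallest index. The *excess* of label $j$ for $x$ is
$$\mathrm{ex}_j(x,c)=\|x-c_j\|-\min_i\|x-c_i\|.$$
Replacing $c$ by $c'$ changes an excess by at most $2\|c-c'\|_*$. The *boundary layer* of width $t$ is
$$B_j(c,t)=\{x\in X:\ \mathrm{ex}_j(x,c)\le t\text{ and }\mathrm{ex}_i(x,c)\le t\text{ for some }i\neq j\}.$$

We use the following parameters throughout:
$$p=kd,\qquad H=1+\lceil\log_2n\rceil,\qquad L=1000\,kd^2H,\qquad \theta=L^{-4k-2},\qquad \lambda=\theta^{2p+2}.$$
Thus $1/\lambda=(kd\log n)^{O(k^2d)}$.

## 3 Prediction models and geometric properties

### 3.1 Prediction models

A *prediction* is a map $P:X\to[k]$.

**Definition 3.1 ($m$-accurate prediction).** $P$ is $m$-accurate if $P(x)$ is the true label of $x$ for all but at most $m$ points.

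**Definition 3.2 ($\varepsilon$-noisy prediction).** A random prediction is $\varepsilon$-noisy if the labels $P(x)$ are independent and $\Pr[P(x)=j]\le(1-\varepsilon)/k$ whenever $x\notin C_j$.

The noise may vary from point to point. Abstentions are handled by substituting uniformly random labels.

### 3.2 Geometric implications of optimality

The means of an optimal solution cannot be too close, since otherwise one of them would be more useful elsewhere. The proof is in Appendix A.1.

**Lemma 3.3.** *For every $j$, $n_jD_j^2\ge\Phi/(2kdH)$.*

The next lemma is the tilting argument, and it contains Proposition 1.1.

**Lemma 3.4.** *Let $0<t\le D_j/(27d^2)$ and $B=B_j(\mu,t)$. Every $x\in B$ has $\|x-\mu_j\|\ge D_j/3$, and*
$$\sum_{x\in B}\|x-\mu_j\|\le9d^2n_jt,\qquad |B|\le 27d^2n_jt/D_j .$$

*Proof.* For $x\in B$, write $r=\|x-\mu_j\|$ and $r'=\min_{i\ne j}\|x-\mu_i\|$. Then $|r-r'|\le t$ and $r+r'\ge D_j$. Hence $r\ge D_j/3\ge t$ and $|r^2-r'^2|\le3tr$.

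Let $A=\sum_{x\in B}\|x-\mu_j\|$, so that $|B|\le3A/D_j$. Some coordinate vector $e$ satisfies $\sum_{x\in B}|\langle x-\mu_j,e\rangle|\ge A/d$.

Put $\alpha=3dt$ and move the $j$th center to $\mu_j\pm\alpha e$. With the assignment unchanged, the cost rises by $n_j\alpha^2$, by (1). Now let a point $x\in B$ switch. If $x\in C_j$, it goes to its nearest other center, and otherwise it goes to center $j$. For one of the two signs, the switch saves at least
$$2\alpha|\langle x-\mu_j,e\rangle|-\alpha^2-3t\|x-\mu_j\|.$$
By optimality, for each sign, any set of switches saves at most $n_j\alpha^2$ in total. Adding over both signs gives
$$6tA-9d^2t^2|B|-3tA\le18d^2n_jt^2 .$$
Since $9d^2t^2|B|\le27d^2t^2A/D_j\le tA$, we obtain $A\le9d^2n_jt$. The bound on $|B|$ follows. ∎

### 3.3 Frames and cells

The search begins with a coarse guess of the means and the cluster sizes.

**Definition 3.5 (Frame).** A frame consists of a number $\rho>0$, integers $0\le h_1,\dots,h_k\le H$, and closed axis-parallel cubes $Q_j\subset\mathbb R^d$ of diameter $\rho_j=\rho2^{-h_j}$. Write $N_j=4^{h_j}$. The frame is *correct* if, for all $j$,
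$$\mu_j\in Q_j,\qquad N_j\le n_j<4N_j,\qquad \rho_j\le\lambda D_j/10 .$$

**Lemma 3.6.** *From $X$ and $k$ alone, in time $n\lambda^{-O(p)}$, one can list $\lambda^{-O(p)}$ frames of which at least one is correct.*

The proof is in Appendix A.2.

Fix a frame. For a *level* $s\in\{0,\dots,2H\}$, let $\tau_s=\rho2^{-s}$. Index $j$ is *active* at level $s$ if $\tau_s\le\rho_j$. For each active $j$, divide $Q_j$ into dyadic subcubes of diameter $\tau_s$, and leave the other cubes whole.

A *cell* of level $s$ is a product of one such cube for each $j$. We identify a cell with its center, which is a tuple $c$. There is one cell at level $0$, and each cell has at most $2^p$ children at the next level.

In a correct frame, fix a nested sequence of cells containing $\mu$, and call them the *true cells*. The true cell $c$ of level $s$ satisfies $\|c-\mu\|_*\le\tau_s$.

## 4 $k$-means clustering with $m$ wrong labels

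We write $\tau=\tau_s$ when the level is clear. The first definition lists properties of the optimum that can be tested on a cell.

**Definition 4.1 (Admissible cell).** A cell $c$ is admissible if every active $j$ satisfies:

- (A1) $|V_j(c)|\ge N_j/2$;
- (A2) $\big\|\sum_{x\in V_j(c)}(x-c_j)\big\|\le LN_j\tau$;
- (A3) $\sum_{x\in B_j(c,t)}\|x-c_j\|\le LN_jt$ for all $t\in[\tau,\rho_j/\theta]$.

The second definition isolates what we need from the labels.

**Definition 4.2 (Coherence).** A cell $c$ *excludes* label $j$ for $x$ if $\mathrm{ex}_j(x,c)>2\tau$. A point $x$ is a *conflict* of the cells $c^{(1)},\dots,c^{(k)}$ if $c^{(j)}$ excludes $j$ for $x$, for every $j$. A set of cells of one level is *$M$-coherent* if every $k$-tuple of its members, with repetitions allowed, has at most $M$ conflicts.

---

**Algorithm 4.3.** Input: $X$, $k$, $P$, $m$. Set $M=km$.

1. For each frame listed by Lemma 3.6:
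   1. Let $\mathcal W$ consist of the cell of level $0$.
   2. For $s=1,\dots,2H$:
      - `REFINE`: replace $\mathcal W$ by the admissible children of its members.
      - `PRUNE`: delete each cell that excludes $P(x)$ for more than $m$ points $x$.
      - If $|\mathcal W|>M^p\lambda^{-4p^2}$, abandon this frame.
   3. Record the clustering $V_1(c),\dots,V_k(c)$ for each $c\in\mathcal W$.
2. Return the cheapest recorded clustering.

---

**Theorem 4.4.** *Given $m\ge1$ and an $m$-accurate prediction, Algorithm 4.3 records $C_1,\dots,C_k$ and therefore returns an optimal clustering. It runs in time $m^{kd}\,n\,(kd\log n)^{O(k^4d^3)}$.*

The theorem rests on two lemmas. The first keeps the true cell in the list, and the second keeps the list short.

**Lemma 4.5.** *In a correct frame, each true cell is admissible and excludes no point's true label. The true cell $c$ of level $2H$ has $V_j(c)=C_j$ for all $j$.*

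**Lemma 4.6.** *Let $M\ge1$. In a correct frame, an $M$-coherent set of admissible cells of one level has at most $M^p\lambda^{-4p^2}$ members.*

*Proof of Theorem 4.4.* Consider a correct frame. After `PRUNE`, the set $\mathcal W$ is $km$-coherent. Indeed, a conflict $x$ of $c^{(1)},\dots,c^{(k)}$ has its predicted label excluded by $c^{(P(x))}$, and each of these $k$ cells excludes at most $m$ predicted labels. By Lemma 4.6, the frame is never abandoned. By Lemma 4.5, the true cells are never deleted, and $C_1,\dots,C_k$ is recorded.

In any frame, each level examines at most $2^pM^p\lambda^{-4p^2}$ cells. A cell takes time $n\cdot\mathrm{poly}(k,d,H)$, where (A3) is checked by sorting the points by the width at which they enter $B_j(c,t)$. The total is $m^pn\lambda^{-O(p^2)}$, which is the stated bound. ∎

If $m$ is unknown, one can run the algorithm with $m=1,2,4,\dots$. The best solution found is optimal after the same amount of time, although the algorithm does not certify this.

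### 4.1 Proof of Lemma 4.5

Let $c$ be a true cell. A true label has excess $0$ at $\mu$, hence at most $2\tau$ at $c$, so it is not excluded.

Let $j$ be active. Since $3\rho_j/\theta\le3\lambda D_j/(10\theta)\le D_j/(27d^2)$, Lemma 3.4 applies to all widths up to $3\rho_j/\theta$.

If the label of $x$ under $c$ differs from its true label, then both labels have excess at most $2\tau$ at $\mu$. So $V_j(c)\,\triangle\,C_j\subseteq B_j(\mu,2\tau)$. By Lemma 3.4,
$$|B_j(\mu,2\tau)|\le\frac{54d^2n_j\tau}{D_j}\le\frac{n_j}{2}\cdot\frac{\tau}{\rho_j}. \tag{2}$$
Thus $n_j/2\le|V_j(c)|\le3n_j/2$, which gives (A1).

Since $\sum_{x\in C_j}(x-\mu_j)=0$, we have
$$\Big\|\sum_{x\in V_j(c)}(x-c_j)\Big\|\le\sum_{x\in B_j(\mu,2\tau)}\|x-\mu_j\|+|V_j(c)|\,\tau\le20d^2n_j\tau\le LN_j\tau .$$
This is (A2).

For $t\in[\tau,\rho_j/\theta]$ we have $B_j(c,t)\subseteq B_j(\mu,3t)$. Each point of this set has $\|x-\mu_j\|\ge D_j/3\ge\rho_j$, and hence $\|x-c_j\|\le2\|x-\mu_j\|$. The sum in (A3) is therefore at most $54d^2n_jt\le LN_jt$.

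At level $2H$, every index is active and $\tau/\rho_j\le2^{-H}<1/n$. By (2), $B_j(\mu,2\tau)$ is empty, so $V_j(c)=C_j$. ∎

### 4.2 Proof of Lemma 4.6

Fix a correct frame and a level. We first prove the angular separation between candidates. It does not involve the prediction.

**Lemma 4.7.** *Let $c,c'$ be admissible cells, let $v=c'-c$, and suppose $\Delta=\|v\|_*\ge\tau/\theta$. There are a point $x\in X$, labels $a\ne b$ and unit vectors $u_1,\dots,u_k\in\mathbb R^d$ such that:*

1. *$\mathrm{ex}_a(x,c)\le2\Delta$ and $\mathrm{ex}_b(x,c)\le2\Delta$;*
2. *for all $j$ and all $y,y'\in Q_j$, $\ \big|\,\|x-y'\|-\|x-y\|-\langle u_j,y'-y\rangle\,\big|\le\lambda\|y'-y\|$;*
3. *$\langle u_a,v_a\rangle-\langle u_b,v_b\rangle\ge\theta\Delta$.*

*Proof.* Say that $x$ *switches* if $x\in V_a(c)\cap V_b(c')$ with $a\ne b$. The labels $a,b$ depend on $x$. We show that every switching point satisfies 1 and 2, and that some switching point satisfies 3.

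*Properties 1 and 2.* Let $x$ switch, and put $r(x)=\|x-c_a\|$. Since $c_a$ is nearest under $c$ and $c'_b$ is nearest under $c'$,
$$0\le\|x-c_b\|-r(x)\le\|v_a\|+\|v_b\|. \tag{3}$$
This gives property 1.

For any $j$, one of the two tuples assigns $x$ to a label $i\ne j$. Then $x$ is at distance at least $(D_{ij}-\rho_i-\rho_j)/2$ from the $j$th center of that tuple. As $\rho_i,\rho_j\le\lambda D_{ij}/10$, the distance from $x$ to $Q_j$ is at least $D_{ij}/4$.

Let $u_j=(\mu_j-x)/\|\mu_j-x\|$. At any $y\in Q_j$, the gradient of $y\mapsto\|x-y\|$ is $(y-x)/\|y-x\|$, which differs from $u_j$ by at most $2\rho_j/\|\mu_j-x\|\le\lambda$. Integrating along a segment gives property 2.

Taking $j=a$ and $i=b$ above shows that $r(x)\ge D_{ab}/4$. So (3) gives $\|x-c_b\|\le(1+\lambda)r(x)$, and
$$\Big\|\frac{c_a-x}{r(x)}-u_a\Big\|\le\lambda,\qquad\Big\|\frac{c_b-x}{r(x)}-u_b\Big\|\le2\lambda. \tag{4}$$

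*Selecting the centers that move far.* One of the numbers $\|v_j\|$ equals $\Delta$. Hence one of the $k$ intervals $(\Delta L^{-2i-2},\Delta L^{-2i}]$, $1\le i\le k$, contains none of them. Let $\sigma$ be its right endpoint, and put
$$J=\{j:\|v_j\|>\sigma\},\qquad E=\sum_{j\in J}N_j\|v_j\|^2>0 .$$
Then $\sigma\ge\Delta L^{-2k}\ge8L\tau$, and $\|v_i\|\le\sigma/L^2$ for $i\notin J$.

Every $j\in J$ is active, because $v_j\ne0$. Also $\|v_j\|\le\rho_j$, so $2\Delta\le2L^{2k}\rho_j\le\rho_j/\theta$. Thus (A3) applies to $j$ at both widths $2\|v_j\|$ and $2\Delta$.

*Property 3.* For $j\in J$, condition (A2) for $c$ and $c'$ gives
$$\sum_{x\in V_j(c')}(x-c_j)-\sum_{x\in V_j(c)}(x-c_j)=|V_j(c')|\,v_j+\xi_j,\qquad\|\xi_j\|\le2LN_j\tau .$$
By (A1) and $\|v_j\|\ge8L\tau$, the inner product of the right side with $v_j$ is at least $N_j\|v_j\|^2/4$. Let $S$ be the set of switching points with $a\in J$ or $b\in J$. Summing over $j\in J$,
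$$\sum_{x\in S}\Big(\mathbf 1_{a\in J}\langle c_a-x,v_a\rangle-\mathbf 1_{b\in J}\langle c_b-x,v_b\rangle\Big)\ge E/4. \tag{5}$$

We now remove the indicators. Suppose $x\in S$ has one label $j\in J$ and one label $i\notin J$. By (3), $x\in B_j(c,2\|v_j\|)$. Its omitted term has absolute value at most
$$\|x-c_i\|\,\|v_i\|\le2\|x-c_j\|\,\|v_j\|/L^2 .$$
By (A3), the omitted terms total at most $4E/L\le E/8$. Writing $\psi(x)=\langle c_a-x,v_a\rangle-\langle c_b-x,v_b\rangle$, we conclude from (5) that $\sum_{x\in S}\psi(x)\ge E/8$.

On the other hand, each $x\in S$ lies in $B_j(c,2\Delta)$ for some $j\in J$. By (A3),
$$\sum_{x\in S}r(x)\le2L\Delta\sum_{j\in J}N_j\le2L\Delta E/\sigma^2 .$$
So some $x\in S$ has
$$\frac{\psi(x)}{r(x)}\ge\frac{\sigma^2}{16L\Delta}\ge\frac{\Delta}{16L^{4k+1}}\ge2\theta\Delta .$$
By (4), this point satisfies $\langle u_a,v_a\rangle-\langle u_b,v_b\rangle\ge(2\theta-3\lambda)\Delta\ge\theta\Delta$. ∎

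The next lemma uses coherence to pass to a large subset that is nearly flat, in a direction in which the original set was not flat.

**Lemma 4.8.** *Let $W$ be an $M$-coherent set of at least two admissible cells, with pairwise distances at least $\tau/\theta$. There are a subset $W'\subseteq W$ with $|W'|\ge\lambda^{3p}|W|/M$ and a linear functional $\Lambda$ on $\mathbb R^p$ such that:*

1. *$|\Lambda(v)|\le2\|v\|_*$ for all $v$;*
2. *$\Lambda(c'-c)\ge\frac\theta2\|c'-c\|_*$ for some distinct $c,c'\in W$;*
3. *$|\Lambda(c'-c)|\le16\lambda\|c'-c\|_*$ for all $c,c'\in W'$.*

*Proof.* For each $c\in W$, apply Lemma 4.7 to $c$ and a nearest other member $\tilde c$ of $W$. Call the resulting data point $x(c)$. Fix a $\lambda$-net of the unit sphere of $\mathbb R^d$, of size at most $(3/\lambda)^d$. The *type* of $c$ consists of:

- the labels $a,b$;
- net points $\bar u_1,\dots,\bar u_k$ within $\lambda$ of $u_1,\dots,u_k$;
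- the smallest $\delta\in\{\tau_0,\dots,\tau_s\}$ with $\delta\ge\|\tilde c-c\|_*$.

There are at most $Lk^2(3/\lambda)^p$ types. Keep the cells of the most frequent type. Their pairwise distances exceed $\delta/2$, so a ball of radius $\delta/\lambda$ contains at most $(5/\lambda)^p$ of them, by comparing volumes. Let $U$ be a maximal subset of these cells with pairwise distances at least $\delta/\lambda$. Then
$$|U|\ge\frac{\lambda^{2p}\,|W|}{Lk^2\,15^p}. \tag{6}$$

Define the linear functionals
$$y_j(v)=\langle\bar u_j,v_j\rangle,\qquad\Lambda=y_a-y_b,\qquad z_j=y_j-\tfrac12(y_a+y_b).$$
Property 1 is immediate. Property 2 holds for $c,\tilde c$ with any $c\in U$, by Lemma 4.7(3) and $\theta-2\lambda\ge\theta/2$.

Order $U$ by a cone: write $c\prec c'$ if $\Lambda(c'-c)>16\lambda\|c'-c\|_*$. By the triangle inequality, this is a strict partial order. Its antichains satisfy property 3, so it remains to bound its chains.

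*Claim. If $c,c'\in U$ are comparable, in either direction, and $z_j(c'-c)\ge0$, then $\mathrm{ex}_j(x(c),c')>2\delta$.*

To prove the claim, put $x=x(c)$ and $v=c'-c$. Let $i\in\{a,b\}$ have the smaller value of $y_i(v)$. Then
$$y_j(v)-y_i(v)=z_j(v)+\tfrac12|\Lambda(v)|>8\lambda\|v\|_* .$$
By Lemma 4.7(2) and the choice of the net points, $\|x-c'_l\|-\|x-c_l\|$ is within $2\lambda\|v\|_*$ of $y_l(v)$, for every $l$. By Lemma 4.7(1), $\|x-c_j\|-\|x-c_i\|\ge-2\delta$. Since $\lambda\|v\|_*\ge\delta$, we get
$$\|x-c'_j\|-\|x-c'_i\|>-2\delta+4\lambda\|v\|_*\ge2\delta .$$
This proves the claim.

Now let $K$ be a chain. First, the points $x(c)$, $c\in K$, are distinct. Indeed, $z_a=-z_b$, so for distinct $c,c'\in K$ the claim applies with $j=a$ or $j=b$. One of these two labels therefore has excess above $2\delta$ for $x(c)$ at $c'$. Both have excess at most $2\delta$ for $x(c')$ at $c'$.

Next, for each $j$, let $c^{(j)}$ maximize $z_j$ over $K$. Let $c$ be any member of $K$ other than these. Since $\delta\ge\tau$, the claim shows that $c^{(j)}$ excludes $j$ for $x(c)$, for every $j$. So $x(c)$ is a conflict of $c^{(1)},\dots,c^{(k)}$. Coherence gives $|K|\le M+k\le2kM$.

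A finite partial order whose chains have at most $q$ elements is a union of at most $q$ antichains [Mir71]. Let $W'$ be a largest antichain of $U$. By (6),
$$|W'|\ge\frac{\lambda^{2p}|W|}{2k^3L\,15^pM}\ge\frac{\lambda^{3p}|W|}{M}. \qquad\blacksquare$$

*Proof of Lemma 4.6.* Let $W_0$ be a maximal subset of the given cells with pairwise distances at least $\tau/\theta$. In active coordinates, the cell centers lie on a grid of spacing $\tau/\sqrt d$, and in the other coordinates they coincide. So at most $(3\sqrt d/\theta)^p\le\lambda^{-p}$ cells lie within distance $\tau/\theta$ of any one cell. It is therefore enough to show that $|W_0|\le(M\lambda^{-3p})^p$.

Suppose not. Apply Lemma 4.8 repeatedly, obtaining $W_t$ and $\Lambda_t$ from $W_{t-1}$. Each of $W_0,\dots,W_p$ has more than one element, so we obtain $p+1$ functionals. Let $v^{(t)}$ be the difference of two members of $W_{t-1}$ given by property 2, scaled so that $\|v^{(t)}\|_*=1$.

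Consider the $(p+1)\times(p+1)$ matrix with entries $\Lambda_i(v^{(t)})$. It is singular, because the vectors lie in $\mathbb R^p$. All entries have absolute value at most $2$, and the diagonal entries are at least $\theta/2$. For $i<t$ we have $W_{t-1}\subseteq W_i$, so $|\Lambda_i(v^{(t)})|\le16\lambda$.

Every permutation other than the identity uses an entry with $i<t$. The determinant is therefore at least
$$(\theta/2)^{p+1}-(p+1)!\cdot16\lambda\cdot2^p .$$
This is positive, since $\lambda=\theta^{2p+2}$ and $1/\theta>32(p+1)$. We have reached a contradiction. ∎

## 5 $k$-means clustering with noisy labels

A noisy prediction may be wrong on most points, so Theorem 4.4 gives nothing useful directly. However, Lemma 4.6 needs only coherence, which we can enforce by testing cells against one another.

---

**Algorithm 5.1.** Input: $X$, $k$, $P$, $\varepsilon$. Run Algorithm 4.3 with $M=\lceil3k^3pH/\varepsilon^2\rceil$ and the following procedure.

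`PRUNE`:

1. For each $k$-tuple $c^{(1)},\dots,c^{(k)}$ of members of $\mathcal W$, compute its set $T$ of conflicts.
2. If $|T|>M$, find a most frequent predicted label $j$ on $T$, and mark $c^{(j)}$.
3. After all tuples have been examined, delete the marked cells.

---

**Theorem 5.2.** *Given $\varepsilon\in(0,1]$ and an $\varepsilon$-noisy prediction, Algorithm 5.1 records $C_1,\dots,C_k$, and therefore returns an optimal clustering, with probability at least $1-1/n$. It runs in time $\varepsilon^{-2k^2d}\,n\,(kd\log n)^{O(k^5d^3)}$.*

*Proof.* Fix a correct frame from the list. This frame, its cells and their conflict sets do not depend on $P$.

Every tuple with more than $M$ conflicts loses a member, so $\mathcal W$ is $M$-coherent after `PRUNE`. By Lemma 4.6, the frame is never abandoned. By Lemma 4.5, it remains to show that no true cell is marked.

Fix a level, an index $j$, and any tuple of cells of that level whose $j$th member is the true cell. Suppose its conflict set $T$ has $|T|>M$. The true cell excludes $j$ for every point of $T$, so $T\cap C_j=\emptyset$ by Lemma 4.5.

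The number of points of $T$ with predicted label $j$ is thus a sum of independent indicators, with mean at most $(1-\varepsilon)|T|/k$. For $j$ to be a most frequent label, this number must be at least $|T|/k$. By Hoeffding's inequality, that has probability at most
$$\exp(-2\varepsilon^2M/k^2)\le e^{-6kpH}.$$

A level has at most $2^{2pH}$ cells. So there are at most $2H\cdot k\cdot2^{2kpH}\le2^{4kpH}$ choices of level, index and tuple. We take a union bound over all of them, whether or not the algorithm examines them, so reusing the labels across levels causes no difficulty. The failure probability is at most $2^{4kpH}e^{-6kpH}\le1/n$.

Each level of each frame examines at most $(2^pM^p\lambda^{-4p^2})^k$ tuples, which gives the running time. ∎

The guarantee also holds if an adversary corrects any set of labels after seeing the noise, since corrections can only lower the counts bounded above.

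## 6 Lower bounds

**Theorem 6.1.**

1. *Under ETH, $2$-means without a prediction cannot be solved in time $f(d)\,n^{o(d)}$ for any function $f$. Consequently, it cannot be solved from an $m$-accurate prediction in time $f(d)\,m^{o(d)}n^{O(1)}$.*
2. *Under randomized ETH, there is a constant $\varepsilon>0$ such that no algorithm solves $3$-means from an $\varepsilon$-noisy prediction with probability $2/3$ in time $2^{o(d)}n^{O(1)}$.*

The proof is in Appendix B. Part 1 encodes vertices by a Sidon set, as in hardness results for zonotopes and ReLU networks [FGHS25]. Part 2 combines the coloring reduction of [AKP24] with the idea of guessing the advice from [GMM25].

## Appendix A: Geometric properties

### A.1 Proof of Lemma 3.3

Let $r(x)$ be the distance from $x$ to its own mean, and put $G=n_jD_j^2$. Delete $\mu_j$ and send all of $C_j$ to the mean nearest to $\mu_j$. By (1), the cost rises by $G$, and no point's cost decreases. Now open a center at any $y\in\mathbb R^d$. By optimality,
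$$\sum_{x\in X}\big(r(x)^2-\|x-y\|^2\big)_+\le G .$$

Fix a cluster $C_l$ and a signed coordinate vector $e$. Suppose the $i$th largest value of $\langle x-\mu_l,e\rangle$ over $C_l$ is $t>0$. With $y=\mu_l+te$, at least $i$ terms of the sum are at least $t^2$. Hence $t^2\le G/i$. Summing over $i$, the $2d$ signed coordinate vectors and the $k$ clusters gives $\Phi\le2kdHG$. ∎

### A.2 Proof of Lemma 3.6

Farthest-first traversal [Gon85] finds, in time $O(nkd)$, a number $R>0$ such that $k$ balls of radius $R$ cover $X$ and some $k+1$ points have pairwise distances at least $R$. Hence $R^2/2\le\Phi\le nR^2$. We try each $\Psi=2^iR^2$ with $-1\le i\le H$, and set $\rho=\lambda\sqrt\Psi/L$. One of these choices satisfies $\Phi\le\Psi<2\Phi$.

For each $\Psi$ and each $h\in\{0,\dots,H\}$, put $\sigma=2^{-h}\sqrt\Psi$. In every coordinate, cover the data greedily from left to right by disjoint intervals of length $\sigma$. Call a product of these intervals *heavy* if it contains at least $4^h/(2\cdot4^d)$ points. The heavy cubes can be found by sorting.

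If there are more than $(k+2)4^d$ heavy cubes, discard the pair $(\Psi,h)$. Otherwise, enlarge each heavy cube about its center to side $5\sigma$. Cover the enlarged cube by at most $(6\sqrt d\,L/\lambda)^d$ cubes of diameter $\rho2^{-h}$.

A frame is listed for each choice of $\Psi$ and, for every $j$, of a value $h_j$ and one of the corresponding small cubes. This gives $\lambda^{-O(p)}$ frames within the stated time.

To see that one is correct, take $\Phi\le\Psi<2\Phi$. For a given $j$, take $h$ with $4^h\le n_j<4^{h+1}$. A ball of radius $\sqrt2\sigma$ meets at most $4^d$ of the product cubes.

At most $k4^d$ cubes lie within distance $\sigma$ of some optimal mean. Every other heavy cube contributes at least $\Psi/(2\cdot4^d)$ to $\Phi$, so there are at most $2\cdot4^d$ of those. Thus $(\Psi,h)$ is not discarded.

Since $\Phi\le4^h\sigma^2$, at least $4^h/2$ points of $C_j$ lie within $\sqrt2\sigma$ of $\mu_j$. Some cube meeting this ball is therefore heavy, and its enlargement contains $\mu_j$. Finally, by Lemma 3.3,
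$$\rho_j=\frac\lambda L\sqrt{\frac{\Psi}{4^h}}\le\frac\lambda L\sqrt{\frac{8\Phi}{n_j}}\le\frac{4\lambda\sqrt{kdH}}{L}\,D_j\le\frac{\lambda D_j}{10}. \qquad\blacksquare$$

## Appendix B: Lower bounds

### B.1 Proof of Theorem 6.1(1)

Under ETH, no algorithm decides in time $f(r)N^{o(r)}$ whether an $N$-vertex graph has an $r$-clique [CHKX06]. Take a graph on $[N]$ with at least one edge, and let $2\le r\le N$.

*From cliques to a quadratic objective.* Give vertex $i$ the code $i+2Ni^2\in[1,K]$, where $K=3N^3$. The sum of two codes determines the two vertices.

For $w\in\mathbb R^r$, consider the linear forms $w_a$, $w_a+w_b$ and $w_a-w_b$, where $a<b$. Their squares sum to $(2r-1)\|w\|^2$. Assign each form $\ell$ a set $T_\ell$ of integers:

- for $w_a$, the vertex codes together with $-K$;
- for $w_a+w_b$, the sums of the codes of adjacent vertices, together with $-K$;
- for $w_a-w_b$, all integers in $[-K,K]$.

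Let
$$U(w)=\frac1{2r-1}\sum_\ell\mathrm{dist}(\ell(w),T_\ell)^2 .$$
If there is an $r$-clique, then $\min U=0$. Conversely, suppose all the distances are below $1/3$, and round each $w_a$ to its set. Each rounded sum is an integer at distance less than $1$ from its set, so it belongs to that set. This rules out the value $-K$ for any $w_a$ and exhibits a clique. So $\min U\ge1/(18r)$ when there is no $r$-clique.

We have $\mathrm{dist}(y,T)^2=y^2-\max_{s\in T}(2sy-s^2)$. The maximum is convex and piecewise linear. It is bounded below, because each $T_\ell$ contains numbers of both signs. It is therefore a constant plus at most $|T|$ functions of the form $(\alpha y-\beta)_+$. Hence we can write
$$U(w)=\kappa+\|w\|^2-\sum_{i=1}^q\big(2\langle z_i,w\rangle-t_i\big)_+ ,$$
with explicit rational coefficients. Choose an integer $Z=N^{O(1)}$ with $Z\ge q+\sum_i(\|z_i\|+|t_i|)$. Writing the sum as a maximum over subsets and optimizing over $w$ gives
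$$\min U=\kappa-\max_{S\subseteq[q]}F(S),\qquad F(S)=\Big\|\sum_{i\in S}z_i\Big\|^2-\sum_{i\in S}t_i .$$

*From the quadratic objective to $2$-means.* Let $W=(ArZ)^6$ for a large integer constant $A$, and let $R=W^{-1/3}$. In $\mathbb R\times\mathbb R^r$, place $W$ copies of the origin, $W^2$ copies of $o=(R,0)$, and the points
$$x_i=\Big(\frac R2+\frac{t_i}{2RW},\ z_i\Big).$$
These satisfy $\|x_i\|^2-\|x_i-o\|^2=t_i/W$.

Some optimal solution keeps identical points together. Putting the origin and $o$ in one cluster costs at least $WR^2/2=(ArZ)^2/2$, whereas separating them costs $O(Z^2)$. So this solution separates them.

If $S$ indexes the points placed with the origin, the cost is
$$\sum_i\|x_i-o\|^2+\sum_{i\in S}\frac{t_i}W-\frac{\|\sum_{i\in S}x_i\|^2}{W+|S|}-\frac{\|\sum_{i\notin S}(x_i-o)\|^2}{W^2+q-|S|}.$$
This equals
$$\sum_i\|x_i-o\|^2-\frac{F(S)\pm O(Z^3W^{-2/3})}{W}.$$
For large $A$, the error in the numerator is below $1/(40r)$. The optimal cost therefore decides whether there is an $r$-clique.

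The instance has $N^{O(1)}$ points in dimension $r+1$, which proves the first statement. The second follows because every prediction is $n$-accurate. ∎

### B.2 Proof of Theorem 6.1(2)

Under randomized ETH, there is $\gamma>0$ such that $3$-colorability of $n$-vertex graphs of maximum degree four cannot be decided in randomized time $O(2^{\gamma n})$ (see [CFG+17]).

Orient such a graph arbitrarily, and map each vertex to its signed edge-incidence vector. Append private coordinates equal to $1$ until every vector has squared norm $4$. The dimension is at most $4n$. Adjacent vertices have inner product $-1$, and other pairs have inner product $0$. A partition into three nonempty parts then costs
$$4(n-3)+2\sum_j\frac{e(C_j)}{|C_j|},$$
where $e(C_j)$ counts the edges inside $C_j$. So if the graph is $3$-colorable, every optimal clustering is a proper coloring.

Choose $\varepsilon>0$ with $1+2\varepsilon\le2^{\gamma/2}$. Consider the prediction that gives each point its true label with probability $\varepsilon$, and a uniformly random label otherwise. Under this distribution, any label vector is at most $(1+2\varepsilon)^n$ times as likely as under the uniform distribution.

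An algorithm as in the statement therefore succeeds on uniformly random labels with probability at least $\frac23\,2^{-\gamma n/2}$. Repeating it $O(2^{\gamma n/2})$ times, and checking each output, decides $3$-colorability in time $2^{\gamma n/2+o(n)}$. This is a contradiction. ∎
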